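# The Exact Minimax Regret of Online Composite Optimization with Arbitrary Separable Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best dimension-free regret of online composite optimization exactly, for every horizon. The losses are convex and Lipschitz, smooth or not. The regularizers are separable and known to the learner, and they may be time-varying, nonconvex, discontinuous or indicators of discrete sets. The comparator may be charged any separable cost for its path. The minimax regret equals the value of a variational problem for a single coordinate, and a randomized proximal algorithm attains it to any accuracy. Three consequences follow. First, every regularizer has an explicit price $\Pi$ per round, and one subgradient per round gives dynamic regret $\Pi T+\mathcal O(\sqrt{T^{1-\beta}D_\beta(T)+T})$, where $D_\beta(T)$ is the weighted path variation. Second, beating this price takes exponentially many gradient queries, and the price vanishes exactly for convex regularizers. Third, the sharp constant of $\ell_1$-regularized online learning is found.

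## I. Introduction

A composite objective adds a regularizer to a loss in order to impose structure on the decision, such as sparsity or low precision. Online methods usually take a gradient step on the loss and a proximal step on the regularizer [2], [3].

Hou, Li and Shi [1] let the regularizer change with time. For convex nonsmooth losses and convex regularizers, they show that online proximal gradient (OPG) has dynamic regret $\mathcal O(\sqrt{T^{1-\beta}D_\beta(T)+T})$ against comparators $u_1,\dots,u_T$, where
$$D_\beta(T)=\sum_{t=2}^Tt^\beta\|u_t-u_{t-1}\|,\qquad 0\le\beta<1 .$$
They close by asking whether their bounds are optimal.

Their leading example raises a second question. It is an $\ell_1$ norm whose weights drop on the coordinates where the last iterate was large. Such reweighting is a convex stand-in for a nonconvex penalty [4]. The convex theory charges the comparator with the learner's weights, so it does not bound the regret for the penalty that was intended. This paper treats the two questions together: *given any sequence of separable regularizers, what exactly is the smallest achievable regret?* Earlier work falls into three groups.

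*1) Convex regularizers:* The orders of the bounds are well understood [5]–[7]. Mirror descent is nearly optimal in great generality [8], and for linear losses a regularizer that is optimal up to a constant factor can be computed [9].

*2) Exact minimax values:* These are known for special games, such as linear and quadratic losses on Euclidean balls [10], unconstrained linear losses [11] and squared loss with a quadratic movement penalty [12]. Minimax duality gives a general expression [13], but it ranges over all laws of sequences of loss functions.

*3) Nonconvex regularizers:* Efficient methods control stationarity rather than cost [14], [15]. Global guarantees use exponential weights or a global optimization oracle, and they deteriorate with the dimension [16], [17]. Offline, for a cardinality constraint, one can trade extra sparsity for a global guarantee [18]–[20].

**Table I. Guarantees for $F_t=f_t+r_t$ with convex $f_t$**

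| Reference | Regularizers | Guarantee |
|---|---|---|
| [7] | convex, fixed | optimal order |
| [1] | convex, time-varying | upper bound |
| [10] | ball constraint, quadratic | exact static value |
| [14], [15] | composite nonconvex objectives | stationarity |
| [16], [17] | nonconvex | global, dimension-dependent |
| Theorem 1 | any separable, time-varying | exact static and dynamic value |
| Theorems 2, 3 | any separable | exact price under gradient feedback |

This paper makes three contributions:

(a) an exact one-coordinate formula for the minimax regret, with an optimal algorithm;

(b) the exact price of a nonconvex regularizer, attained by a rounded form of OPG and optimal among all methods making subexponentially many queries;

(c) the sharp regret constant for the $\ell_1$ norm.

Several tools are borrowed. The envelopes are those of Moreau and of Lasry and Lions [21], [22]. The recursion resembles the concavification of Aumann and Maschler [23] and is used as a relaxation in the sense of [24]. Paths are treated as single vectors, as in [25]. The lower bounds hide the comparator among nearly orthogonal directions, in the spirit of [26]–[28].

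Section II states the problem, Section III gives the results, Section IV evaluates examples and Section V concludes. The proofs are in the appendices.

*Notations:* All quantities are per coordinate. On $\mathbb R^n$, let $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Gradients refer to this inner product, and $\varphi[x]=\frac1n\sum_i\varphi(x_i)$. For random variables, $\|X\|_2^2=\mathbb EX^2$. The convex envelope of $\varphi$ is $\operatorname{co}\varphi$. The Moreau envelope is $e_\gamma\varphi(y)=\min_x\{\varphi(x)+(x-y)^2/(2\gamma)\}$, its set of minimizers is $\operatorname{prox}_{\gamma\varphi}(y)$, and $e_0\varphi=\varphi$. Logarithms are natural.

## II. Problem Formulation

Fix a compact interval $I$ of length $R>0$, a constant $G>0$ and $L\in(0,\infty]$. Put $\lambda=1/L$. Let $\mathcal C$ be the class of convex $G$-Lipschitz functions on $\mathbb R^n$ with $L$-Lipschitz gradient. The case $L=\infty$, $\lambda=0$ imposes no smoothness. Multiplying by $n$ restores the usual Euclidean scaling, with constants $G\sqrt n$ and $L$.

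Call a function $\mathbb R^k\to\mathbb R\cup\{+\infty\}$ *admissible* if it is lower semicontinuous and has nonempty domain contained in $I^k$. Its convex envelope is again admissible and is attained by finite convex combinations [21, Cor. 3.47].

In round $t$ the learner plays a possibly random $x_t\in I^n$ and pays $f_t(x_t)+r_t[x_t]$. Each coordinate of the comparator pays a cost $q$ for its whole path:
$$\mathbf{Reg}_T=\sum_{t=1}^T\big(f_t(x_t)+r_t[x_t]-f_t(u_t)\big)-\frac1n\sum_{i=1}^nq(u_{1,i},\dots,u_{T,i}).$$
The minimax regret is
$$\mathcal R_n=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T\in\mathcal C,\ u_1,\dots,u_T}\mathbb E\,\mathbf{Reg}_T .$$
Here the learner sees all of $f_t$ after round $t$ and has unlimited computation. Bounds such as those of [1] do not depend on the dimension, and the best possible bound of that kind is $\sup_n\mathcal R_n$.

*1) Examples of $r_t$:* These include $\ell_1$ and $\ell_p$ penalties, capped penalties, and indicators of moving intervals or of quantization grids. A ridge term $\frac\mu2x^2$ can be added to model strongly convex objectives.

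*2) Examples of $q$:* Let $p_t$ be the comparator's regularizer. Usually $p_t=r_t$, while $p_t\ne r_t$ describes a learner with extra resources.

- Static regret has $q(w)=\sum_tp_t(w_1)$ for constant paths $w$, and $q=+\infty$ otherwise.
- Dynamic regret with a charge for weighted $\ell_1$ variation has $q(w)=\sum_tp_t(w_t)+\nu\sum_{t\ge2}t^\beta|w_t-w_{t-1}|$.
- A comparator may also pay weights computed from its own previous position.

## III. Main Results

Both algorithms below are built from one randomized proximal step. A *step law* $\pi$ is a finitely supported distribution of a step size $\eta>0$. For an admissible $r$, define $\bar\eta>0$ and two finite continuous functions by
$$\frac1{\bar\eta+\lambda}=\mathbb E\frac1{\eta+\lambda},\qquad A(y)=\mathbb E\Big[\frac{\eta G^2}2+e_{\eta+\lambda}r(y)\Big],$$
$$P(m)=\max_{a\in\mathbb R}\Big\{A(m+\lambda a)-\frac\lambda2a^2\Big\}.\tag{1}$$

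**Algorithm 1 (randomized proximal step).**

*Input:* $r$, $\pi$, a number $0<\alpha\le\bar\eta$, and admissible $(1/\alpha)$-strongly convex scalar functions $\psi_1,\dots,\psi_n$.

1. For each $i$, let $y_i$ minimize the convex function $e_\lambda\psi_i-A$. Choose $a_i\in\partial e_\lambda\psi_i(y_i)$ between the one-sided derivatives of $A$ at $y_i$.
2. Draw one $\eta\sim\pi$. Let $x_i$ be the largest or the smallest point of $\operatorname{prox}_{(\eta+\lambda)r}(y_i)$, chosen by a coin whose bias gives $s_i=(y_i-x_i)/(\eta+\lambda)$ the mean $a_i$.
3. Play $x$, and let $g\in\partial f(x)$ for the current loss $f$. Return either (i) $\hat g=\mathbb Eg$, or (ii) $\hat g=g+s-a$. Option (ii) is allowed when $\eta\ge\alpha$ almost surely.

The following assumptions hold throughout.

**Assumption 1.** The losses $f_t\in\mathcal C$ and the comparators are fixed before the game.

**Assumption 2.** The functions $r_t$, $p_t$ and $q$ are admissible and known to the learner.

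**Lemma 1.** *Algorithm 1 is well defined. For all $f\in\mathcal C$ and $u\in\mathbb R^n$,*
$$\mathbb E\big(f(x)+r[x]-f(u)+\langle\hat g,u\rangle\big)\le\frac1n\sum_{i=1}^n\Big(\mathbb E\min_c\{\hat g_ic+\psi_i(c)\}-\min(\psi_i-P)\Big).\tag{2}$$

*Proof.* See Appendix A.

### A. The Exact Minimax Regret

For $z\ge0$, the Huber function is
$$H_\lambda(z)=\max_{0\le\gamma\le G}\Big\{\gamma z-\frac\lambda2\gamma^2\Big\}=\inf_{\eta>0}\Big\{\frac{\eta G^2}2+\frac{z^2}{2(\eta+\lambda)}\Big\}.\tag{3}$$

A *scenario* describes how one coordinate of the comparator is disclosed over time. It consists of a finite probability space, a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T$, a random path $U\in\operatorname{dom}q$, and real $\mathcal F_t$-measurable variables $b_t$. Put $M_t=\mathbb E[U_t\mid\mathcal F_t]$ and $Y_t=M_t+\lambda b_t$. Define
$$\mathcal V=\sup_{\text{scenarios}}\Big\{\sum_{t=1}^T\inf_{X}\Big(\mathbb Er_t(X)+H_\lambda(\|X-Y_t\|_2)-\frac\lambda2\|b_t\|_2^2\Big)-\mathbb Eq(U)\Big\},\tag{4}$$
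where in the $t$-th term $X$ ranges over $\mathcal F_{t-1}$-measurable variables in $I$. For nonsmooth losses, that term is simply $\inf_X(\mathbb Er_t(X)+G\|X-M_t\|_2)$.

On the learner's side, take step laws $\pi_1,\dots,\pi_T$, and let $\bar\eta_t$ and $P_t$ correspond to $(r_t,\pi_t)$. Starting from $\Phi_{T+1}=q$, define functions of $w\in\mathbb R^T$ by
$$\Psi_t=\operatorname{co}\Big(\Phi_{t+1}-\frac{w_t^2}{2\bar\eta_t}\Big)+\frac{w_t^2}{2\bar\eta_t},\qquad\Phi_t(w)=\Psi_t(w)-P_t(w_t).\tag{5}$$
In round $t$, run Algorithm 1 with option (i), $\alpha=\bar\eta_t$ and
$$\psi_i(c)=\min\Big\{\sum_{j<t}\hat g_{j,i}w_j+\Psi_t(w):\ w_t=c\Big\}.\tag{6}$$

**Theorem 1.** *In every dimension, algorithm (6) has expected regret at most $-\min\Phi_1$. Moreover,*
$$\sup_n\mathcal R_n=\lim_{n\to\infty}\mathcal R_n=\mathcal V=\inf_{\pi_1,\dots,\pi_T}(-\min\Phi_1).$$
*If $n\ge2$ and $T\log n\le n$, then*
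$$\mathcal V-4TG(R+\lambda G)\Big(\frac{T\log n}n\Big)^{1/8}\le\mathcal R_n\le\mathcal V.\tag{7}$$

*Proof.* See Appendix B.

*Remark 1:* The error in (7) does not depend on $r_t$ or $q$, and a dimension polynomial in $T$ makes it negligible. For static regret, the functions in (5) are finite only on constant paths. The recursion then consists of $T$ convex envelopes in one variable. No efficiency is claimed for general $q$.

*Remark 2:* If $r_t$ is convex, then $e_{\eta+\lambda}r_t(y)$ is convex in $\eta$. Replacing $\pi_t$ by the point mass at its mean therefore lowers $P_t$ and raises $\bar\eta_t$, which can only raise $\Phi_1$. The proximal point is also unique. So for convex regularizers the optimal algorithm is deterministic and needs one subgradient per round.

### B. The Price of a Nonconvex Regularizer

For a learner's regularizer $r$ and a comparator's regularizer $p$, define the *price*
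$$\Pi(r,p)=\inf_\pi\ \max_{m\in I}\{P(m)-\operatorname{co}p(m)\}.\tag{8}$$

*Rounded OPG* keeps a vector $z_t\in I^n$. In round $t$ it runs Algorithm 1 with option (ii), $\alpha=\alpha_t$ and $\psi_i(c)=\operatorname{co}p_t(c)+(c-z_{t,i})^2/(2\alpha_t)$. It then updates each coordinate by
$$z_{t+1}=\operatorname{prox}_{\alpha_t\operatorname{co}p_t}(z_t-\alpha_t\hat g_t).$$
Given the step law, a round takes one subgradient at the played point and $\mathcal O(n)$ scalar minimizations. The pair $(r_t,p_t)$ is needed only at the start of round $t$.

**Theorem 2.** *Let $q(w)=\sum_tp_t(w_t)$, $D\ge0$ and $\varepsilon>0$. With suitable step sizes and step laws, rounded OPG satisfies*
$$\mathbb E\,\mathbf{Reg}_T\le\sum_{t=1}^T\Pi(r_t,p_t)+G\sqrt{\frac{R^2T+2RDT^{1-\beta}}{1-\beta}}+\varepsilon$$
*for all comparators with $D_\beta(T)\le D$.*

The linear term cannot be improved, even against a fixed comparator.

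**Theorem 3.** *Consider static regret with $r_t=r$ and $p_t=p$, and write $\Pi=\Pi(r,p)$.*

*(a) $\Pi T\le\mathcal V\le\Pi T+GR\sqrt T$.*

*(b) Suppose that all rounds have the same loss $f$, and that the learner obtains values and subgradients of $f$ at no more than $N$ points of $\mathbb R^n$, its plays included. For every such learner there are $f\in\mathcal C$, a subgradient oracle for $f$ and a comparator with*
$$\frac{\mathbb E\,\mathbf{Reg}_T}T\ge\Pi-\frac{3G(R+\lambda G)}{n^{1/8}}-GR\sqrt{\frac{\log(Nn)}n}.$$

*Proof of Theorems 2 and 3.* See Appendix C.

*Remark 3:* These theorems also settle the oracle complexity threshold for minimizing a convex function plus a separable nonconvex one. Expected error $\Pi+\varepsilon$ takes $\mathcal O(G^2R^2/\varepsilon^2)$ subgradients. Expected error $\Pi-\varepsilon$ takes $e^{\Omega(n)}$ queries.

The price usually has a closed form. Let
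$$Q_Lr(m)=\min\Big\{\mathbb Er(X)+\frac L2\operatorname{Var}X:\ \mathbb EX=m\Big\},\qquad Q_\infty r=r.$$
This is the proximal hull, or quadratic envelope, of $r$ [21], [29].

**Proposition 1.** *(a) $\Pi(r,p)\le\sup_{m\in\operatorname{dom}\operatorname{co}p}\{Q_Lr(m)-\operatorname{co}p(m)\}$. Equality holds if $Q_Lr$ is finite and $G$-Lipschitz on $I$.*

*(b) $\Pi(r,r)\ge0$, with equality if and only if $r$ is convex.*

*Proof.* See Appendix D.

*Remark 4:* By (b), the convexity assumed in [1]–[3] is necessary for sublinear dimension-free regret. With a ridge term, the condition is convexity of $r+\frac\mu2x^2$. For nonsmooth losses and $G$-Lipschitz $r$, the price is $\max(r-\operatorname{co}r)$, the lack of convexity of Aubin and Ekeland [30]. Smoothness lowers it by replacing $r$ with $Q_Lr$.

### C. The Sharp Constant for the $\ell_1$ Norm

When the price is zero, formula (4) still determines the sublinear term.

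**Theorem 4.** *Consider static regret on $I=[-1,1]$ with $r_t(x)=p_t(x)=\rho|x|$ and $0<\rho<G$. For every $L$,*
$$\lim_{T\to\infty}\frac{\mathcal V}{\sqrt T}=C_\rho,\qquad C_\rho^2=\max_{0<m<1}\big\{G^2m(1-m)+\rho^2m^2\log m\big\}.$$

*Proof.* See Appendix E.

## IV. Numerical Examples

The values below are computed from the formulas. No simulation is involved.

### A. The $\ell_1$ Norm

Take $G=1$ and the weight $\rho=0.4$ used in [1]. The maximum in Theorem 4 is at $m\approx0.482$, so $\mathcal V\approx0.472\sqrt T$. The bound in the proof of [1, Theorem 1] is $2.8\sqrt T$ here.

### B. The Reweighted $\ell_1$ Norm

A point that generates its own weights under the rule of [1] pays $\rho|x|$ for small $|x|$ and $\epsilon\rho|x|$ for large $|x|$, where $0<\epsilon<1$. Let $r$ be the lower semicontinuous version of this penalty, with threshold $\tau$, on a symmetric interval containing $\pm\tau$. Then $\operatorname{co}r=\epsilon\rho|x|$, and $Q_Lr$ agrees with it for $|x|\ge\tau$.

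Put $c=(1-\epsilon)\rho$, $z=\tau-|x|\in[0,\tau]$ and $z_0=\sqrt{2c\tau/L}$. If $z_0\ge\tau$, then $Q_Lr-\operatorname{co}r=\frac L2z(\tau-z)$. Otherwise this difference is $(Lz_0-c)z-\frac L2z^2$ for $z\le z_0$, and $c(\tau-z)$ for $z\ge z_0$. For $G\ge\rho+L\tau$, Proposition 1 gives
$$\Pi(r,r)=\begin{cases}L\tau^2/8,&L\tau\le2c,\\(\sqrt{2c\tau L}-c)^2/(2L),&L\tau\ge2c.\end{cases}$$
The parameters $\rho=0.4$, $\tau=1$, $\epsilon=0.1$ of [1], with $L=1$, give $\Pi\approx0.119$. In high dimension, no reweighting scheme can guarantee a smaller excess cost per round.

### C. Quantization

Let $r=p$ be the indicator of a grid of spacing $h$ that contains the endpoints of $I$. Unbiased rounding of $m$ gives
$$e_{\eta+\lambda}r(m+\lambda a)\le\frac{h^2/4+\lambda^2a^2}{2(\eta+\lambda)},$$
so $\Pi\le H_\lambda(h/2)$ by (3). At the midpoint of a cell, $P\ge A\ge H_\lambda(h/2)$. Hence $\Pi=H_\lambda(h/2)$. This equals $Gh/2$ for nonsmooth losses and $Lh^2/8$ when $G\ge Lh/2$.

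Now take $I=[-1,1]$, add $\frac\mu2x^2$ to both regularizers, and refine the learner's grid by an integer factor $k$. Let $\kappa=1+L/\mu$ and $G\ge\mu+(L+\mu)h/2$. At distance $z$ from the fine grid,
$$Q_Lr-\operatorname{co}p\le\frac\mu2\big[\kappa z(h/k-z)-z(h-z)\big],$$
with equality next to a point of the coarse grid. Maximizing over $z$ gives
$$\Pi=\frac{\mu h^2}{8(\kappa-1)}\Big(\frac\kappa k-1\Big)_+^2 .$$
Thus $\lceil\log_2\kappa\rceil$ extra bits per coordinate are necessary and sufficient to match the best quantized comparator with sublinear dimension-free regret.

## V. Conclusion

The dimension-free minimax regret of online composite optimization with separable regularizers is the value of a problem about one coordinate. The formula yields an optimal algorithm, the exact price of nonconvexity and sharp constants in the convex case. Nonseparable regularizers remain open, as do nonconvex regularizers that are revealed only after the learner has played.

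## Appendix A: Proof of Lemma 1

The function $e_\lambda\psi_i$ is $1/(\alpha+\lambda)$-strongly convex, and $A(y)-y^2/(2(\bar\eta+\lambda))$ is finite and concave. So $e_\lambda\psi_i-A$ is convex. It has a minimizer: its domain is bounded if $\lambda=0$, and it is coercive if $\lambda>0$, because $e_\lambda\psi_i$ grows like $y^2/(2\lambda)$. The subdifferential sum rule provides $a_i$.

By Danskin's theorem, the one-sided derivatives of $e_\gamma r$ at $y$ are $(y-x)/\gamma$ at the two extreme points $x$ of $\operatorname{prox}_{\gamma r}(y)$. Hence the required coin exists.

Put $m=y-\lambda a$. Then $a_i\in\partial\psi_i(m_i)$, and by (1),
$$\min(\psi_i-P)=\min(e_\lambda\psi_i-A)=\psi_i(m_i)+\tfrac\lambda2a_i^2-A(y_i).$$
Strong convexity gives
$$\min_c\{\hat g_ic+\psi_i(c)\}\ge\psi_i(m_i)+\hat g_im_i-\tfrac\alpha2(\hat g_i+a_i)^2.$$
Let $\bar g=\mathbb Eg$. Both options have $\mathbb E\hat g=\bar g$. Also $A[y]=\mathbb E\big(r[x]+\frac{\eta+\lambda}2\|s\|^2+\frac\eta2G^2\big)$ and $\|g\|\le G$. So the right side of (2) is at least
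$$\mathbb E\Big(r[x]+\frac{\eta+\lambda}2\|s\|^2+\frac\eta2\|g\|^2-\frac\alpha2\|\hat g+a\|^2\Big)+\langle\bar g,m\rangle-\frac\lambda2\|a\|^2.\tag{9}$$

For a fixed $g'\in\partial f(u)$, convexity and smoothness give
$$f(x)-f(u)\le\langle g,x-u\rangle-\tfrac\lambda2\|g-g'\|^2 .$$
Moreover $\mathbb E\|g-g'\|^2\ge\mathbb E\|g\|^2-\|\bar g\|^2$ and $x=m+\lambda a-(\eta+\lambda)s$. So the left side of (2) is at most
$$\mathbb E\Big(r[x]-(\eta+\lambda)\langle g,s\rangle-\frac\lambda2\|g\|^2\Big)+\langle\bar g,m+\lambda a\rangle+\frac\lambda2\|\bar g\|^2.\tag{10}$$

Twice the difference between (9) and (10) equals
$$\mathbb E\big[(\eta+\lambda)\|g+s\|^2\big]-\lambda\|\bar g+a\|^2-\alpha\,\mathbb E\|\hat g+a\|^2 .$$
Note that $\mathbb E(g+s)=\bar g+a$. Under option (i), the expression is nonnegative because Cauchy–Schwarz bounds its first term below by $(\bar\eta+\lambda)\|\bar g+a\|^2$. Under option (ii), $\hat g+a=g+s$ and $\eta\ge\alpha$, so it is nonnegative by Jensen's inequality. ∎

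## Appendix B: Proof of Theorem 1

Write $\mathcal V'=\inf_{\pi_1,\dots,\pi_T}(-\min\Phi_1)$. We prove $\mathcal R_n\le\mathcal V'$, then $\mathcal V'\le\mathcal V$, and then the lower bound in (7). Together these give the theorem. Adding a constant to $r_t$ shifts all three quantities equally, so assume $\min r_t=0$.

### 1) The algorithm

Let
$$Z_t=\frac1n\sum_i\min_w\Big\{\sum_{j<t}\hat g_{j,i}w_j+\Phi_t(w)\Big\}.$$
The functions (6) are admissible. They are $(1/\bar\eta_t)$-strongly convex because $\Psi_t-w_t^2/(2\bar\eta_t)$ is convex. Since $\Psi_t\le\Phi_{t+1}$, the right side of (2) is at most $Z_{t+1}-Z_t$. Now sum over $t$, using $Z_1=\min\Phi_1$ and
$$Z_{T+1}\le\sum_t\langle\hat g_t,u_t\rangle+\frac1n\sum_iq(u_{1,i},\dots,u_{T,i}).$$
This gives $\mathbb E\,\mathbf{Reg}_T\le-\min\Phi_1$.

### 2) Duality

For a scenario $\mathcal S$, put $\bar Y_t=\mathbb E[Y_t\mid\mathcal F_{t-1}]$ and
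$$\begin{aligned}j_t(\mathcal S,\eta)&=\inf_X\Big\{\mathbb Er_t(X)+\frac{\|X-Y_t\|_2^2}{2(\eta+\lambda)}\Big\}+\frac{\eta G^2}2-\frac\lambda2\|b_t\|_2^2\\&=\mathbb E\Big[\frac{\eta G^2}2+e_{\eta+\lambda}r_t(\bar Y_t)+\frac{(Y_t-\bar Y_t)^2}{2(\eta+\lambda)}-\frac\lambda2b_t^2\Big].\end{aligned}$$
Let $J(\mathcal S,\boldsymbol\eta)=\sum_tj_t(\mathcal S,\eta_t)-\mathbb Eq(U)$. By (3), $\mathcal V=\sup_{\mathcal S}\inf_{\boldsymbol\eta}J$.

*Step 1: for any step laws, some scenario has $\mathbb E_{\boldsymbol\eta}J=-\min\Phi_1$.* Let $W_0$ minimize $\Phi_1$. Given $W_{t-1}$, let $W_t$ have mean $W_{t-1}$ and a finite distribution that attains the envelope in (5). Let $(\mathcal F_t)$ be the filtration of this martingale, and let $\Delta_t=W_{t,t}-W_{t-1,t}$ be the increment of its $t$-th entry. Then
$$\Psi_t(W_{t-1})=\mathbb E\Big[\Phi_{t+1}(W_t)-\frac{\Delta_t^2}{2\bar\eta_t}\,\Big|\,\mathcal F_{t-1}\Big].$$
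Take $U=W_T$ and $b_t=a_t+\Delta_t/\bar\eta_t$, where $a_t$ attains $P_t(W_{t-1,t})$. Then $\bar Y_t=W_{t-1,t}+\lambda a_t$ and $Y_t-\bar Y_t=(1+\lambda/\bar\eta_t)\Delta_t$. Hence
$$\mathbb E_{\eta\sim\pi_t}j_t=\mathbb E\Big[P_t(W_{t-1,t})+\frac{\Delta_t^2}{2\bar\eta_t}\Big]=\mathbb E\big[\Phi_{t+1}(W_t)-\Phi_t(W_{t-1})\big],$$
and the sum telescopes.

*Step 2: finitely many step sizes suffice.* Taking $X$ to be a minimizer of $r_t$ shows that
$$j_t(\mathcal S,1)\le\frac{G^2}2+\frac{(R+\lambda\|b_t\|_2)^2}{2(1+\lambda)}-\frac\lambda2\|b_t\|_2^2 .$$
So there is $B=B(G,R,\lambda)$ such that $\lambda\|b_t\|_2>B$ implies $j_t(\mathcal S,1)<0$. Fix positive integers $k$ and $K\ge(R+B)/G$, and let $\mathcal E=\{1/k,2/k,\dots,K\}$. We claim that every scenario satisfies
$$\min_{\boldsymbol\eta\in\mathcal E^T}J(\mathcal S,\boldsymbol\eta)\le\mathcal V+\frac{TG^2}{2k}.\tag{11}$$

Whenever $\lambda\|b_t\|_2>B$, replace $b_t$ by $0$. This makes $j_t$ nonnegative, so it increases the left side of (11). Now $\|X-Y_t\|_2\le R+B$ for all $X$, so the infimum in (3) may be restricted to $\eta\le K$. Rounding $\eta$ up to $\mathcal E$ adds at most $G^2/(2k)$ to $j_t$. This proves (11).

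*Step 3: separation.* Two scenarios can be mixed by a coin whose outcome is revealed in $\mathcal F_0$, and $J$ is affine under this operation. So the vectors $(J(\mathcal S,\boldsymbol\eta))_{\boldsymbol\eta\in\mathcal E^T}$ form a convex set. By (11), it misses the open orthant in which all entries exceed $\mathcal V+TG^2/(2k)$.

A separating hyperplane gives a distribution on $\mathcal E^T$ with $\mathbb E_{\boldsymbol\eta}J\le\mathcal V+TG^2/(2k)$ for all $\mathcal S$. Apply Step 1 to its marginals and let $k\to\infty$. This gives $\mathcal V'\le\mathcal V$.

### 3) The lower bound

In any inner product space,
$$H_\lambda(\|v-\lambda b\|)-\frac\lambda2\|b\|^2=\max_{\|g\|\le G}\Big\{\langle g,v\rangle-\frac\lambda2\|g+b\|^2\Big\}.\tag{12}$$
We also use a standard fact. If $\chi$ is finite and $\chi-\frac\lambda2\|\cdot\|^2$ is convex, then $x\mapsto\max_{\|g\|\le G}\{\langle g,x\rangle-\chi(g)\}$ belongs to $\mathcal C$, and its maximizers are subgradients.

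*Step 1: truncation.* Fix a scenario and $\theta\in(0,1]$, and write the terms of (4) in the form (12), with $v=X-M_t$. Projecting $b_t$ onto the ball $\|b_t\|_2\le G$ does not decrease them.

Next, set $b_t$ to zero on the event $|b_t|>G/\theta$, which has probability at most $\theta^2$. Setting the maximizer $g$ to zero on the same event shows that each term loses at most $GR\theta$. After this change,
$$|x-Y_t|\le C:=R+\lambda G/\theta\qquad\text{for all }x\in I.$$

*Step 2: the losses.* Build a random tree of depth $T$ in which each internal node has $n$ children. A node at depth $t$ carries $n$ atoms of $\mathcal F_t$, one per coordinate.

- The atoms at the root are independent samples.
- Each atom of a child is drawn independently from the conditional law given the corresponding atom of its parent.
- Each leaf $\ell$ draws $n$ paths independently from the conditional laws of $U$ given its atoms. These form comparators $u^\ell_1,\dots,u^\ell_T$.

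A node $v$ at depth $t$ determines vectors $m_v,b_v,y_v\in\mathbb R^n$ of values of $M_t,b_t,Y_t$. Define
$$f_v(x)=\max_{\|g\|\le G}\Big\{\langle g,x\rangle-\frac\lambda2\|g+b_v\|^2-\max_{\ell\succeq v}\langle g,u_t^\ell\rangle\Big\},$$
where $\ell\succeq v$ ranges over the leaves of the subtree at $v$. Then $f_v\in\mathcal C$, and $f_v(u^\ell_t)\le0$ for each such leaf.

The adversary picks a uniformly random leaf, presents the losses along the path to it, and uses its comparators. Their expected total cost is at most $\mathbb Eq(U)$. Even if the learner knows the tree and the path so far, its expected cost in round $t$ is at least
$$\mathbb E\inf_{x\in I^n}\{r_t[x]+\operatorname{avg}_vf_v(x)\},\tag{13}$$
where the average is over the children of the current node.

*Step 3: the hidden leaves do not help.* Let $\delta>0$ and $h(z)=H_{\lambda+\delta}(\sqrt z)$. By (3), $h$ is $1/(2\delta)$-Lipschitz. In the definition of $f_v$, take the $g$ that maximizes $\langle g,x-y_v\rangle-\frac{\lambda+\delta}2\|g\|^2$ over the ball. It equals $x-y_v$ times a factor in $[0,1/\delta]$. Therefore
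$$f_v(x)\ge h(\|x-y_v\|^2)-\frac\lambda2\|b_v\|^2-\frac1\delta\max_{\ell\succeq v}|\langle x-y_v,u_t^\ell-m_v\rangle|.$$

Let $d(x)$ be the conditional mean of $\|x-y_v\|^2$ given the parent's atoms. Define
$$E_1=\sup_{x\in I^n}\operatorname{avg}_v\max_{\ell\succeq v}|\langle x-y_v,u^\ell_t-m_v\rangle|,\qquad E_2=\sup_{x\in I^n}\operatorname{avg}_v\big|\|x-y_v\|^2-d(x)\big|.$$
Both are suprema of convex functions of $x$, so they are attained at vertices of $I^n$. Fix a vertex, and a sign and a leaf for each child. There are at most $2^n(2n^T)^n$ such choices.

Each choice gives an average of $n^2$ independent centered terms bounded by $C^2$. For $E_1$ this holds conditionally on the children's atoms, and for $E_2$ conditionally on the parent's atoms. Hoeffding's maximal inequality yields
$$\mathbb EE_1,\ \mathbb EE_2\le C^2\sqrt{2(\log4+T\log n)/n}\le\sqrt6\,C^2\zeta,\qquad\zeta:=\sqrt{T\log n/n}.$$
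Hence (13) is at least
$$\mathbb E\inf_x\{r_t[x]+h(d(x))\}-\frac\lambda2\|b_t\|_2^2-\frac{3\sqrt6\,C^2\zeta}{2\delta}.\tag{14}$$

*Step 4: passing to one coordinate.* Let
$$\phi_i(\gamma)=\min_{x\in I}\Big\{r_t(x)+\frac\gamma2\,\mathbb E\big[(x-Y_t)^2\mid\text{the parent's }i\text{-th atom}\big]\Big\}.$$
By (3),
$$\inf_x\{r_t[x]+h(d(x))\}=\inf_{\eta>0}\Big\{\frac{\eta G^2}2+\frac1n\sum_i\phi_i\Big(\frac1{\eta+\delta+\lambda}\Big)\Big\}.$$
The $\phi_i$ are i.i.d. Lipschitz functions with $\phi_i(0)=0$ and $0\le\phi_i'\le C^2/2$. Integrating the deviation of the averaged derivative gives
$$\mathbb E\sup_{\gamma\le1/\delta}\Big|\frac1n\sum_i\phi_i(\gamma)-\mathbb E\phi_1(\gamma)\Big|\le\frac{C^2}{2\delta\sqrt n}.$$
Using (3) again, with $\eta+\delta$ in place of $\eta$,
$$\mathbb E\inf_x\{r_t[x]+h(d(x))\}\ge\inf_X\{\mathbb Er_t(X)+H_\lambda(\|X-Y_t\|_2)\}-\frac{\delta G^2}2-\frac{C^2}{2\delta\sqrt n}.\tag{15}$$

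By Step 1, (14) and (15), the learner's expected cost in round $t$ falls below the $t$-th term of the original scenario by at most
$$GR\theta+\frac{\delta G^2}2+\frac{9C^2\zeta}{2\delta}.$$
Choose $\theta=\zeta^{1/4}\le1$ and $\delta=3C\theta^2/G$. The error becomes $GR\theta+3GC\theta^2\le4G(R+\lambda G)\theta$. Summing over $t$ and taking the supremum over scenarios proves (7). ∎

## Appendix C: Proofs of Theorems 2 and 3

*Theorem 2.* Shifting a step law by $\alpha_t$ raises $P$ by at most $\alpha_tG^2/2$. So there is a law $\pi_t$ on $[\alpha_t,\infty)$ with
$$P_t-\operatorname{co}p_t\le\Pi(r_t,p_t)+\frac{\alpha_tG^2}2+\frac\varepsilon T.$$
The same quantity bounds $-\min(\psi_i-P_t)$. Since $z_{t+1,i}$ minimizes $\hat g_{t,i}c+\psi_i(c)$, strong convexity gives
$$\min_c\{\hat g_{t,i}c+\psi_i(c)\}\le\hat g_{t,i}u_{t,i}+p_t(u_{t,i})+\frac{(u_{t,i}-z_{t,i})^2-(u_{t,i}-z_{t+1,i})^2}{2\alpha_t}.$$
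Apply Lemma 1 conditionally on the past. The expected regret of round $t$ is at most
$$\Pi(r_t,p_t)+\frac{\alpha_tG^2}2+\frac\varepsilon T+\frac{\mathbb E\big(\|u_t-z_t\|^2-\|u_t-z_{t+1}\|^2\big)}{2\alpha_t}.$$

What remains is the usual telescoping [1], [5], [7]. Take $\alpha_t=\sigma t^{-\beta}$ and use $\|u_t-z_t\|^2\le\|u_{t-1}-z_t\|^2+2R\|u_t-u_{t-1}\|$. The second and fourth terms then sum to at most
$$\frac{\sigma G^2T^{1-\beta}}{2(1-\beta)}+\frac{R^2T^\beta+2RD}{2\sigma}.$$
Minimizing over $\sigma$ completes the proof. ∎

*Theorem 3.* Call a scenario *frozen* if $T=1$, $q=p$ and $\mathcal F_1=\mathcal F_0$. Its *value* is the expression in braces in (4). We first show that
$$\Pi=\text{the supremum of the values of frozen scenarios.}\tag{16}$$
For any step law, a frozen scenario has value at most $\mathbb E_\eta J\le\mathbb E[P(M)-\operatorname{co}p(M)]$. This proves one inequality.

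Conversely, let $m$ maximize $P-\operatorname{co}p$. Take a trivial $\mathcal F_0$, a variable $U$ attaining $\operatorname{co}p(m)$, and a constant $b$ attaining $P(m)$. Then $\mathbb E_\eta J=\max(P-\operatorname{co}p)$. Frozen scenarios are closed under mixing and under setting $b=0$. So Steps 2 and 3 of the duality argument apply and give the other inequality.

(a) Repeating a frozen scenario for $T$ rounds gives $\mathcal V\ge\Pi T$. The upper bound follows from Theorem 1 and from Theorem 2 with $D=\beta=0$.

(b) Truncate a frozen scenario as in Appendix B, with $\theta=n^{-1/8}$. Draw $n$ independent copies, giving vectors $m,b,y,u$. Define
$$f^0(x)=\max_{\|g\|\le G}\Big\{\langle g,x-m\rangle-\frac\lambda2\|g+b\|^2\Big\},$$
and fix a maximizer $g(x)$. By (12), $f^0(x)\ge h(\|x-y\|^2)-\frac\lambda2\|b\|^2$. So (15), with $\delta=Cn^{-1/4}/G$, gives
$$\mathbb E\Big[\inf_x\{f^0(x)+r[x]\}-p[u]\Big]\ge\text{value}-2G(R+\lambda G)n^{-1/8},\tag{17}$$
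where the value is that of the scenario before truncation.

Put $\xi=GR\sqrt{\log(Nn)/n}$. The actual loss is
$$f(x)=\max_{\|g\|\le G}\Big\{\langle g,x-m\rangle-\frac\lambda2\|g+b\|^2-\max\{\xi,\langle g,u-m\rangle\}\Big\}.$$
Then $f\in\mathcal C$, $f(u)\le0$ and $f\ge f^0-\xi-GR$. If $\langle g(x),u-m\rangle\le\xi$, then $f(x)=f^0(x)-\xi$ and $g(x)\in\partial f(x)$. In that case the oracle returns $g(x)$.

Condition on the $n$ atoms of $\mathcal F_0$ and on the learner's randomness, and run the learner on $f^0-\xi$ with subgradients $g(\cdot)$. This fixes at most $N$ query points. By Hoeffding's inequality, each has $\langle g(x),u-m\rangle>\xi$ with probability at most
$$\exp\big(-2n\xi^2/(GR)^2\big)=(Nn)^{-2}.$$
So with probability at least $1-n^{-2}$ the run on $f$ is identical. The expected regret per round is therefore at least the left side of (17) minus $\xi+GRn^{-2}$.

Since $n^{-2}<n^{-1/8}$ for $n\ge2$, (16) lets us choose a scenario close enough to the supremum. Some realization of $(f,u)$ then satisfies the claim. For $n=1$ it suffices to take $f=0$, because $\Pi\le\min r-\min p+GR$ by (12) and (16). ∎

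## Appendix D: Proof of Proposition 1

(a) For $\lambda>0$, averaging over an $X$ that attains $Q_Lr(m)$ gives
$$e_{\eta+\lambda}r(m+\lambda a)\le Q_Lr(m)+\tfrac\lambda2a^2.$$
This also holds for $\lambda=0$. So a point mass at $\eta$ has $P\le Q_Lr+\eta G^2/2$. Letting $\eta\to0$ proves the inequality.

Now suppose that $Q=Q_Lr$ is $G$-Lipschitz on $I$, and fix $m\in\operatorname{dom}\operatorname{co}p$. If $\lambda>0$, then $Q+\frac L2x^2$ is convex, and we let $a$ be a one-sided derivative of $Q$ at $m$. If $\lambda=0$, let $a=0$. Put
$$k(x)=\max_{|g|\le G}\Big\{g(x-m)-\frac\lambda2(g+a)^2\Big\},$$
so that $k(m)=0$.

We claim that $Q+k$ is minimized at $m$. For $\lambda=0$ this is the Lipschitz property. For $\lambda>0$ and almost every $x>m$,
$$Q'(x)\ge\max\{-G,\ a-L(x-m)\}=-k'(x),$$
and the case $x<m$ is symmetric.

Take the frozen scenario with $M\equiv m$, $b\equiv a$ and $U$ attaining $\operatorname{co}p(m)$. By (12) and $r\ge Q$, its value is at least
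$$\inf_X\mathbb E(r+k)(X)-\operatorname{co}p(m)\ge Q(m)-\operatorname{co}p(m).$$
Equality in (a) follows from (16).

(b) The frozen scenario in which $U$ is a fixed minimizer of $r$ and $b=0$ has value $0$. So $\Pi\ge0$. If $r$ is convex, (a) gives $\Pi=0$.

Otherwise $\operatorname{co}r(m)<r(m)$ for some $m$. This point is interior to $\operatorname{dom}\operatorname{co}r$, so there is $a\in\partial\operatorname{co}r(m)$. Define $k$ as above, with $|a|+1$ in place of $G$. Then $k(m)=0$, and $k(x)>-a(x-m)$ for $x\ne m$. Hence $r+k>\operatorname{co}r(m)$ everywhere on $I$. By lower semicontinuity, the difference is at least some $c>0$.

With probability $\vartheta=\min\{1,G^2/(|a|+1)^2\}$, use $M=m$, $b=a$ and $U$ attaining $\operatorname{co}r(m)$. Otherwise use the scenario of value $0$. In (12), take the maximizer of $k$ on the first event and $g=0$ on the second. Then $\|g\|_2\le G$, and so $\Pi\ge\vartheta c>0$. ∎

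## Appendix E: Proof of Theorem 4

For $0<m<1$, let $\omega(v)=G^2-\rho^2m^2/v$. On $v\ge m^2$ this function is increasing and lies in $[G^2-\rho^2,G^2]$. Also
$$\int_{m^2}^m\omega(v)\,dv=G^2m(1-m)+\rho^2m^2\log m.$$
For static regret, $U$ is a constant path, and its conditional means $M_0,\dots,M_T$ form a martingale. Write $v_t=\mathbb EM_t^2$ and $d_t=\sqrt{v_t-v_{t-1}}$.

*Lower bound.* Take the maximizing $m$. Choose $m^2=v_0<\dots<v_T=m$ so that $\omega$ has integral $C_\rho^2/T$ on each subinterval. Start at $M_0=m$. From $v_{t-1}/m$, move to $v_t/m$ with probability $v_{t-1}/v_t$, and otherwise move to $0$ and stay there. Let $U$ be constant and equal to $M_T$, and put
$$b_t=\rho\,\mathbf 1\{M_{t-1}>0\}+\sqrt{\omega(v_{t-1})}\,\frac{M_t-M_{t-1}}{d_t}.$$
Since $\Pr(M_{t-1}>0)=m^2/v_{t-1}$, we have $\|b_t\|_2=G$.

Take $g=-b_t$ in (12). Since $\mathbb Eb_tX\le\rho\,\mathbb E|X|$, the $t$-th term of (4) is at least
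$$\mathbb Eb_tM_t=\rho m+\sqrt{\omega(v_{t-1})}\,d_t.$$
Also $\mathbb Eq(U)=T\rho m$. The mesh of the partition tends to zero, so $\omega(v_{t-1})d_t^2=(1-o(1))C_\rho^2/T$ uniformly in $t$. Hence $\mathcal V\ge(1-o(1))C_\rho\sqrt T$.

*Upper bound.* In any scenario, $m_t=\mathbb E|M_t|$ is nondecreasing, $m_t^2\le v_t\le m_t$, and $\mathbb Eq(U)\ge T\rho m_T$. Take $X=(1-c)M_{t-1}$ with $c\in[0,1]$. By (12), the $t$-th term of (4) minus $\rho m_T$ is at most
$$G\sqrt{c^2v_{t-1}+d_t^2}-c\rho m_{t-1}-\rho(m_T-m_{t-1}).\tag{18}$$

Fix $\varepsilon>0$. If $m_T\le2\varepsilon$, then $c=0$ bounds the sum of (18) by $G\sqrt{2\varepsilon T}$. Otherwise put $m=m_T-\varepsilon>\varepsilon$ and $\sigma^2=C_\rho^2+G^2\varepsilon$.

In rounds with $m_{t-1}<m$, take $c=0$. Then (18) is at most $Gd_t-\rho\varepsilon\le G^2d_t^2/(4\rho\varepsilon)$. These rounds contribute at most $G^2/(4\rho\varepsilon)$ in total.

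In the other rounds $v_{t-1}\ge m^2$. Take
$$\eta=\frac\sigma{\omega(v_{t-1})\sqrt T},\qquad c=\frac{\eta\rho m}{v_{t-1}}\le\frac{\eta\rho}\varepsilon .$$
Then $c\le1$ for all large $T$, uniformly over scenarios. Using $G\sqrt z\le\eta G^2/2+z/(2\eta)$, (18) is at most
$$\frac{\eta\,\omega(v_{t-1})}2+\frac{d_t^2}{2\eta}=\frac\sigma{2\sqrt T}+\frac{\sqrt T}{2\sigma}\,\omega(v_{t-1})d_t^2 .$$
Over these rounds, $\sum\omega(v_{t-1})d_t^2\le\int_{m^2}^{m+\varepsilon}\omega\le\sigma^2$, so they contribute at most $\sigma\sqrt T$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

## References

[1] R. Hou, X. Li and Y. Shi, "Dynamic regret for online composite optimization," arXiv:2303.12989, 2023.

[2] J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari, "Composite objective mirror descent," *COLT*, 2010.

[3] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *JMLR*, 2010.

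[4] E. Candès, M. Wakin and S. Boyd, "Enhancing sparsity by reweighted $\ell_1$ minimization," *J. Fourier Anal. Appl.*, 2008.

[5] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[6] L. Zhang, S. Lu and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[7] Y. Zhao et al., "Proximal online gradient is optimum for dynamic regret: A general lower bound," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022.

[8] N. Srebro, K. Sridharan and A. Tewari, "On the universality of online mirror descent," *NeurIPS*, 2011.

[9] K. Gatmiry, J. Schneider and S. Jegelka, "Computing optimal regularizers for online linear optimization," *COLT*, 2025.

[10] J. Abernethy, P. Bartlett, A. Rakhlin and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.

[11] H. B. McMahan and F. Orabona, "Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations," *COLT*, 2014.

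[12] W. Koolen, A. Malek, P. Bartlett and Y. Abbasi-Yadkori, "Minimax time series prediction," *NeurIPS*, 2015.

[13] J. Abernethy, A. Agarwal, P. Bartlett and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

[14] N. Hallak, P. Mertikopoulos and V. Cevher, "Regret minimization in stochastic non-convex learning via a proximal-gradient approach," *ICML*, 2021.

[15] N. Hallak, "A stationarity-based regret framework for time-varying nonconvex composite optimization," arXiv:2611.27218, 2026.

[16] W. Krichene, M. Balandat, C. Tomlin and A. Bayen, "The Hedge algorithm on a continuum," *ICML*, 2015.

[17] A. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," *ALT*, 2020.

[18] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

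[19] K. Axiotis and M. Sviridenko, "Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime," arXiv:2204.08274, 2022.

[20] H. Lin, V. Mirrokni and D. Woodruff, "The condition-number barrier in sparse least squares," arXiv:2608.02588, 2026.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[22] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel J. Math.*, 1986.

[23] R. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[24] A. Rakhlin, O. Shamir and K. Sridharan, "Relax and randomize: From value to algorithms," *NeurIPS*, 2012.

[25] A. Jacobsen and F. Orabona, "An equivalence between static and dynamic regret minimization," *NeurIPS*, 2024.

[26] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

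[27] J. Vondrák, "Symmetry and approximability of submodular maximization problems," *SIAM J. Comput.*, 2013.

[28] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[29] M. Carlsson, "On convex envelopes and regularization of non-convex functionals without moving global minima," *J. Optim. Theory Appl.*, 2019.

[30] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Math. Oper. Res.*, 1976.
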